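# Finding well-conditioned local minmax points of (constrained) nonconvex-nonconcave multistage problems in time linear in the horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to find a local minmax of a nonconvex-nonconcave problem when no good initial point is known. Newton-type methods recognize such points by the inertia of two matrices, but they converge only locally. We consider problems with $T$ consecutive stages, at most $w$ unknowns per stage (multipliers included), coupled constraints, and derivatives up to order three bounded by $\Lambda$. A local minmax has *margin* $\gamma\le1$ if both matrices have the correct inertia and no eigenvalue in $(-\gamma,\gamma)$. We give a deterministic algorithm that uses $T(2w\rho\Lambda/\gamma)^{O(w^2)}$ operations. It either proves that the box of radius $\rho$ contains no local minmax with margin $\gamma$, or returns a point from which Newton's method converges quadratically to an exact local minmax, at a rate independent of $T$. Nothing is assumed about the other equilibria. For general sparsity patterns of bounded treewidth, the cost is polynomial in $T$, $\rho$, $\Lambda$ and $1/\gamma$. Under the Exponential Time Hypothesis, the exponent $w^2$ is optimal up to a constant factor, even for unconstrained quartic problems whose equilibria are all known. If the margin may be exponentially small, deciding whether a local minmax exists is NP-hard already for $w=5$.

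## 1 Introduction

Robust model predictive control (MPC) and pursuit-evasion lead to minmax problems that are neither convex in the control nor concave in the disturbance. The usual goal in these problems is a local minmax in the sense of [2, 3].

Chinchilla, Yang and Hespanha [1] characterized nondegenerate local minmax points by two inertia conditions. They used these conditions to modify Newton and interior-point methods so that all other nondegenerate equilibria become unstable. They also observed that, in MPC, sparsity makes the cost of an iteration roughly linear in the horizon. Their guarantees are local, and they name non-local convergence as the main open direction.

Three difficulties stand in the way. A local minmax may not exist [2]. Without structure, even an approximate equilibrium can require exponentially many function evaluations [10]. Finally, sparsity does not by itself help a local method: in Example 1, random restarts succeed with exponentially small probability under every step-size rule.

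**The main result of this article** is that the sparsity which makes one Newton step cheap also makes global convergence tractable, provided a well-conditioned local minmax exists in a given box. For fixed stage size, bounds and margin, we find an exact local minmax, or certify that none has that margin, in time linear in the horizon (Theorem 2). For general sparsity patterns of bounded treewidth the time is polynomial (Theorem 3).

We develop the method for minimization in Section 2. Dynamic programming can enforce conditions that involve a few adjacent stages, whereas a spectral condition involves the whole trajectory. We therefore search for a point together with a sparse Cholesky factor that certifies the condition. In Section 3 we convert the two inertia conditions into the positive definiteness of one sparse matrix, so that the same search applies to minmax.

The factor has about $w^2$ entries per stage, so the exponent of our algorithm is $w^2$, rather than the $w$ familiar from dynamic programming. Theorem 4 shows that, under the Exponential Time Hypothesis (ETH), this is unavoidable for any algorithm. Requiring a local minmax instead of an approximate equilibrium therefore squares the exponent in the curse of dimensionality.

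These are complexity results. The grids we use are far too fine for practice, and the method is not a line search.

**Notation:** Transposition is denoted by a prime. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_\infty$ for the maximum norm and the matrix norm it induces. For symmetric $S$ we have $\|S\|\le\|S\|_\infty$, and $\operatorname{inertia}(S)$ lists the numbers of positive, negative and zero eigenvalues.

### 1.1 Literature Review

Methods designed to be attracted only to local minmax points include [1, 4, 5], whose guarantees are local. Global guarantees for line-search and Newton methods are available when the objective is strongly concave in the maximizer [6, 7]. Without concavity, Hu and Simchi-Levi [8] obtain almost sure global convergence through restarts and global exploration. They assume that all equilibria are nondegenerate and that a calm local minmax exists. Our guarantee is deterministic, allows coupled constraints and degenerate equilibria, and is linear in the horizon.

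On the negative side, Letcher [9] gives a game on which no algorithm from a broad class converges. Bernasconi, Castiglioni, Celli and Hollender prove exponential query lower bounds for approximate equilibria [10]. They also prove PPAD-hardness when each variable occurs in only three monomials [11], so having few nonzeros per row is not enough. For dense quartics, the existence of a local minimum is NP-hard to decide [12].

Dynamic programming on a grid is the standard way to exploit small treewidth [13]. The closest results of this kind compute approximate equilibria of graphical games [14] and approximately feasible optima of sparse polynomial programs [15]. Neither imposes a condition on the inertia.

Several of our tools are classical. These are the decay of inverses of band matrices [16], used for sparse nonlinear programs in [17]; the passage from approximate to exact trajectories, as in shadowing [18]; Cholesky factorization without fill [19]; and the Finsler–Debreu lemma [20]. To our knowledge, the resulting global guarantee for local minmax and the lower bound on its exponent are new.

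## 2 Minimization

### 2.1 Multistage problems

Consider a rooted tree with $T$ nodes, called *stages*, each having at most three neighbors. The main case is a path, where $T$ is the horizon. Let $z=(z_t)$, where each $z_t$ has at most $w$ entries, and let

$$
L(z)=\sum_t \ell_t(z_t,z_{p(t)}). \tag{1}
$$

Here $p(t)$ is the parent of $t$, and the second argument is absent at the root. In this section one may think of $L$ as a cost. In Section 3 it will be a Lagrangian. We write $H=\nabla^2L$ and call $z$ an *equilibrium* if $\nabla L(z)=0$.

We are given $\rho,\Lambda\ge1$ and $\gamma\in(0,1]$. Throughout, each $\ell_t$ is $C^3$, and its partial derivatives of orders one to three are bounded in modulus by $\Lambda$ on $\Omega=\{\|z\|_\infty\le\rho+1\}$. Each coordinate occurs in at most four terms, so $\|H\|_\infty\le\Gamma:=8w\Lambda$ on $\Omega$. Set

$$
\kappa=\begin{cases}2w\rho\Lambda/\gamma&\text{if the tree is a path,}\\ 2Tw\rho\Lambda/\gamma&\text{otherwise.}\end{cases}
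$$

A quantity is *moderate* if it is at most $\kappa^{C}$ for an absolute constant $C$. On a path, moderate bounds do not depend on $T$. An *operation* is an arithmetic operation, a comparison, or an evaluation of some $\ell_t$ or one of its first or second partial derivatives.

We analyze the Newton iteration

$$
z^{k+1}=z^k-H(z^k)^{-1}\nabla L(z^k) \tag{2}
$$

in the maximum norm, because Euclidean errors accumulate over the stages. The next two lemmas are versions of the decay estimate of [16] and of Kantorovich's theorem.

**Lemma 1 (Inverse in the maximum norm).** *Let $z\in\Omega$ and $H(z)^2\succeq\sigma^2I$ with $\sigma>0$. Then $\|H(z)^{-1}\|_\infty\le\sqrt{Tw}/\sigma$. On a path, also $\|H(z)^{-1}\|_\infty\le4w\Gamma^3/\sigma^4$.*

*Proof.* The first bound is the usual comparison of norms. For the second, let $\theta=1-\sigma^2/\Gamma^2$ and expand

$$
H^{-1}=\sum_{j\ge0}\Gamma^{-2}H(I-\Gamma^{-2}H^2)^j .
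$$

The $j$th term has spectral norm at most $\theta^j/\Gamma$. It is a polynomial of degree $2j+1$ in a block tridiagonal matrix, so it has at most $(4j+3)w$ nonzeros per row. Summing gives $\|H^{-1}\|_\infty\le4w/(\Gamma(1-\theta)^2)$. ∎

**Lemma 2 (Convergence of Newton's method).** *Let $A\ge1$ and $\delta\le1/(8A^3)$, and use maximum norms throughout. Suppose that $\|\nabla L(z^0)\|_\infty\le\delta$, that $\|H(z^0)^{-1}\|_\infty\le A$, and that $H$ is $A$-Lipschitz on the closed ball $U$ of radius $1/(2A^2)$ around $z^0$. Then the iterates (2) stay within $4A\delta$ of $z^0$. They converge to the only equilibrium $z^*$ in $U$, and*

$$
\|z^k-z^*\|_\infty\le2^{-2^k}. \tag{3}
$$

*Proof.* Every average of Hessians over $U$ is within $1/(2A)$ of $H(z^0)$, so it has an inverse of norm at most $2A$. In particular, $\nabla L$ is injective on $U$.

Let $r_k=\|\nabla L(z^k)\|_\infty$. While the iterates are in $U$, step $k$ has length at most $2Ar_k$, and Taylor's formula gives $r_{k+1}\le2A^3r_k^2$. Hence $2A^3r_k\le4^{-2^k}$ and $r_{k+1}\le r_k/4$. The steps from $k$ onward therefore have total length at most $4Ar_k$. For $k=0$ this is at most $4A\delta\le1/(2A^2)$, so by induction the iterates stay in $U$. For general $k$ it gives (3). ∎

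### 2.2 Searching for a point and its Cholesky factor

We want an equilibrium at which a given sparse matrix is positive definite.

**Definition 1 (Test matrix).** A *test matrix* is a symmetric matrix function $M(z)$ on $\Omega$, with at most $4w$ rows assigned to each stage, such that:

- the block $M_{st}$ vanishes when stages $s$ and $t$ are at distance greater than 2;
- the rows of stage $t$ depend only on the stages within distance 2 of $t$, and can be evaluated in $w^{O(1)}$ operations;
- the entries have moderate size and moderate Lipschitz constants;
- $H(z)^2$ is a principal submatrix of $M(z)$.

For minimization we take $M=\operatorname{diag}(H,H^2)$. An equilibrium with $M\succ0$ is then a strict local minimum, and one with $H\succeq\gamma I$ has $M\succeq\gamma^2I$.

Fix $\mu\in(0,1]$ with $1/\mu$ moderate. The search also has parameters $A,\delta,h$, which are chosen in the proof below. A *label* for stage $t$ consists of:

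- a value of $z_t$, with entries in $h\mathbb Z\cap[-\rho,\rho]$;
- the rows of stage $t$ of a matrix $R$ of the same size as $M$, with entries in $h\mathbb Z\cap[-A,A]$ that vanish outside the columns of stages within distance 2 of $t$.

A labeling of all stages is *accepted* if

$$
\|\nabla L(z)\|_\infty\le\delta\qquad\text{and}\qquad\|M(z)-\mu I-RR'\|_\infty\le\delta. \tag{4}
$$

**Theorem 1 (Global search under a definiteness condition).** *There are parameters with $A$, $1/\delta$ and $1/h$ moderate such that:*

*i) With $T\kappa^{O(w^2)}$ operations one can find an accepted labeling or determine that none exists.*

*ii) From the point $z^0$ of any accepted labeling, the iteration (2) converges to an equilibrium in $\Omega$ at the rate (3). At all iterates and at the limit, $M\succeq\mu I/4$. Each iteration takes $O(Tw^3)$ operations.*

*iii) Every equilibrium $z^*$ with $\|z^*\|_\infty\le\rho$ and $M(z^*)\succeq\mu I$ is the limit obtained from some accepted labeling.*

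By ii), the search cannot return a spurious solution. By iii), its failure proves that no well-conditioned solution lies in the box. On a path, a grid whose spacing is independent of $T$ thus captures all these solutions, although there may be exponentially many.

*Proof of Theorem 1.* The matrices $H$ and $M$ have $O(w)$ nonzeros per row. By Definition 1 and Lemma 1, there is a moderate $A\ge1$ with the following properties on $\Omega$:

- $\nabla L$, $H$ and $M$ are $A$-Lipschitz in the maximum norms;
- the entries of $M$ are at most $A$ in modulus;
- $H^2\succeq\mu I/2$ implies $\|H^{-1}\|_\infty\le A$.

Set $\delta=\mu/(16A^3)$.

We first prove ii). Since $RR'\succeq0$, condition (4) gives $M(z^0)\succeq\mu I/2$, and hence $H(z^0)^2\succeq\mu I/2$. Lemma 2 applies. The iterates move by at most $4A\delta$, so $M$ changes by at most $4A^2\delta\le\mu/4$.

To bound the cost of an iteration, consider symmetric elimination on a positive semidefinite matrix with the sparsity of $M$, taking the stages in order of decreasing depth. When stage $t$ is eliminated, the remaining stages within distance 2 of it are its parent and neighbors of that parent. These are pairwise within distance 2, so no fill occurs. A zero pivot has a zero row and column and is skipped. Thus every such matrix equals $RR'$ for some $R$ with the sparsity allowed in a label, and elimination takes $O(Tw^3)$ operations. Applying this to the system $H^2d=-H\nabla L$ gives the Newton step.

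Next we prove iii). Factor $M(z^*)-\mu I=R_*R_*'$ as above. The diagonal entries of this product are at most $A$, so the entries of $R_*$ lie in $[-A,A]$. Round all entries of $z^*$ and $R_*$ toward zero to multiples of $h$. Each row and column of $R_*$ has $O(w)$ nonzeros, so both residuals in (4) are $O(w^2Ah)$. They are at most $\delta$ for some $h\le\delta$ with $1/h$ moderate. The rounded labeling is then accepted. Its limit is $z^*$ by the uniqueness in Lemma 2.

Finally we prove i). A label contains $O(w^2)$ numbers, each with a moderate number of possible values. Condition (4) is a separate test for each row. The tests of stage $t$ involve only the labels in the set $N_t$ of stages within distance 4 of $t$, and $|N_t|\le46$.

For each $t$, list the $\kappa^{O(w^2)}$ assignments of labels to $N_t$ that pass the tests of stage $t$. Proceeding from the leaves, delete an assignment if some child has no surviving assignment that agrees with it on their common stages. The restrictions of an accepted labeling are never deleted.

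Conversely, if an assignment survives at the root, choose agreeing assignments down the tree. For each stage $s$, the set $\{t:s\in N_t\}$ is connected, so all these choices give $s$ the same label. They therefore form an accepted labeling. The work is $\kappa^{O(w^2)}$ per stage. ∎

## 3 Minmax optimization

Consider the problem

$$
\min_{x:\ G_x(x)=0}\ \ \max_{y:\ G_y(x,y)=0}f(x,y), \tag{5}
$$

with $x\in\mathbb R^{n_x}$, $y\in\mathbb R^{n_y}$, and $l_x$ and $l_y$ constraints. An inequality $F\le0$ is included as $F+r^2/2=0$, with a slack $r$ that belongs to the same player.

A feasible point $(x^*,y^*)$ is a *local minmax* if two conditions hold [2, 3]. First, $y^*$ is a local solution of the inner problem at $x^*$. Second, there is a function $\omega(\tau)$, tending to $0$ with $\tau$, such that for all small $\tau$ and all feasible $x$ within $\tau$ of $x^*$,

$$
f(x^*,y^*)\le\max\{f(x,y):G_y(x,y)=0,\ \|y-y^*\|\le\omega(\tau)\}.
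$$

The design goals of [1] are that each step solves a local quadratic minmax problem (P1), that only local minmax points are limits (P2), and that each local minmax can be a limit (P3). We add a global goal:

**P4:** If a nondegenerate local minmax exists in a given box, the algorithm converges to a local minmax without being given an initial point.

A step-size rule cannot supply P4, and restarts supply it only at exponential cost.

**Example 1.** Adapting the cubic example of [1], let $f=\sum_{t=1}^T(x_t^2+y_t^3-3y_t)$. The only local minmax is $x_t=0$, $y_t=-1$ for all $t$, where the Hessian has eigenvalues $2$ and $-6$. The modified Newton direction of [1] has components

$$
d_{y_t}=\frac{3y_t^2-3}{\epsilon_y-6y_t},\qquad\text{with }\epsilon_y>6y_t .
$$

If $y_t>1$ for one $t$, this remains true for all admissible $\epsilon_y$ and all positive step sizes. From a uniform initial point in $[-2,2]^{2T}$, the probability of success is at most $(3/4)^T$.

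### 3.1 Constrained minmax

Let $z=(x,y,\nu_y,\nu_x)$ and $L=f+\nu_x'G_x+\nu_y'G_y$. We assume that $L$ has the form (1), as it does in MPC when the dynamics are imposed as constraints. With $u=(y,\nu_y)$, the Hessian in the order $(x,u,\nu_x)$ is

$$
H=\begin{bmatrix}W&C'&J_x'\\ C&K&0\\ J_x&0&0\end{bmatrix},\qquad K=\begin{bmatrix}V&J_y'\\ J_y&0\end{bmatrix}.
$$

Here $J_x$ is the Jacobian of $G_x$, and $J_y$ is the Jacobian of $G_y$ with respect to $y$.

**Proposition 1 (Second order sufficient conditions; [1, Proposition 3], after [3]).** *If $\nabla L(z)=0$ and*

$$
\operatorname{inertia}(K)=(l_y,n_y,0),\qquad\operatorname{inertia}(H)=(n_x+l_y,\ n_y+l_x,\ 0), \tag{6}
$$

*then $(x,y)$ is a local minmax.*

The statement in [1] also assumes linearly independent constraint gradients and, for inequalities, strict complementarity with the correct signs. Appendix A.2 shows that these follow from (6).

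**Definition 2 (Margin).** A point $z$ is a *local minmax with margin $\gamma$* if it is an equilibrium, it satisfies (6), and neither $H$ nor $K$ has an eigenvalue in $(-\gamma,\gamma)$.

Every point covered by Proposition 1 has a positive margin. Condition (6) counts eigenvalues over the entire horizon, and its usual Schur complement form is dense. We replace it by a sparse definiteness condition. Define

$$
M_y=-V+\beta J_y'J_y,\qquad
M_x=\begin{bmatrix}W&C'\\ C&K\end{bmatrix}+\beta\begin{bmatrix}C&K\\ J_x&0\end{bmatrix}'\begin{bmatrix}C&K\\ J_x&0\end{bmatrix},
$$

$$
M=\operatorname{diag}(H^2,K^2,M_y,M_x). \tag{7}
$$

**Proposition 2 (Inertia as sparse definiteness).** *Let $\beta=16\Gamma^4/\gamma^5$, $\mu=\gamma^3/(6\Gamma^2)$ and $z\in\Omega$.*

*i) If $M(z)\succ0$, then (6) holds at $z$.*

*ii) If $z$ is a local minmax with margin $\gamma$, then $M(z)\succeq\mu I$.*

The proof is in Appendix A.1. We can now state the main result.

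**Theorem 2 (Global convergence for constrained minmax).** *Suppose that the Lagrangian of (5) satisfies the assumptions of Section 2.1. With $T\kappa^{O(w^2)}$ operations, a deterministic algorithm either*

*i) reports correctly that no $z$ with $\|z\|_\infty\le\rho$ is a local minmax with margin $\gamma$, or*

*ii) returns a point from which the iteration (2) converges, at the rate (3), to a local minmax in $\Omega$ with margin $\kappa^{-O(1)}$.*

*In case ii), every iterate satisfies (6). On a path, reaching accuracy $\varepsilon\le1/4$ in the maximum norm takes*

$$
T\left[(2w\rho\Lambda/\gamma)^{O(w^2)}+O\big(w^3\log\log(1/\varepsilon)\big)\right]
$$

*operations in total.*

The theorem requires no convexity or concavity. Case ii) occurs as soon as one local minmax in the box has margin $\gamma$, however many or degenerate the other equilibria are.

Since every iterate satisfies (6), each step solves the local quadratic minmax problem of [1] without Hessian modification, which is P1. Property P2 holds with no exceptional initial points. By Theorem 1 iii), P3 holds for all local minmax points with margin $\gamma$ in the box.

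*Proof of Theorem 2.* The rows of each of the four blocks in (7) are indexed by coordinates of $z$, so $M$ has at most $4w$ rows per stage. Each block is a combination, with moderate coefficients, of submatrices of $H$ and products of two such submatrices. The rows of $H$ at stage $t$ involve only $t$ and its neighbors. Hence $M$ is a test matrix, and we apply Theorem 1 with the $\mu$ of Proposition 2.

If no labeling is accepted, then i) follows from Theorem 1 iii) and Proposition 2 ii). Otherwise, Theorem 1 ii) gives convergence to an equilibrium, with $M\succeq\mu I/4$ at the iterates and at the limit. Proposition 2 i) gives (6) at these points, so the limit is a local minmax by Proposition 1. Its margin is at least $\sqrt\mu/2$, because $M$ contains $H^2$ and $K^2$. ∎

### 3.2 General sparsity patterns

Some problems have variables or constraints shared by many stages, such as design parameters or budgets. To include them, suppose we are given a *tree decomposition*. This is a tree with $T$ nodes and, for each node, a set $B_t$ of at most $w$ coordinates of $z$. The nodes that contain any given coordinate must form a nonempty connected set.

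We assume that $f$ and each constraint are sums of terms. Each term is attached to a node whose set contains its variables and, for a constraint, its multiplier. Then $L=\sum_t\ell_t(z_{B_t})$, and we assume the same derivative bounds on these $\ell_t$.

**Theorem 3 (Global convergence for bounded treewidth).** *With $(2Tw\rho\Lambda/\gamma)^{O(w^2)}$ operations, one can either certify that no $z$ with $\|z\|_\infty\le\rho$ is a local minmax with margin $\gamma$, or initialize a Newton iteration that yields a local minmax at the rate (3), with $O(Tw^3)$ operations per step.*

Small treewidth is the standard condition under which a sparse factorization is cheap. Theorem 3 says that, for bounded width and polynomially bounded $\rho$, $\Lambda$ and $1/\gamma$, it also gives global convergence in polynomial time.

*Proof of Theorem 3.* By repeating nodes, we may assume that each has at most three neighbors. This changes $T$ by a constant factor. Here "moderate" refers to $\kappa=2Tw\rho\Lambda/\gamma$.

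Give node $t$ its own copy $\zeta_t$ of $z_{B_t}$, and define

$$
\tilde L(\zeta,\pi)=\sum_t\ell_t(\zeta_t)+\pi'N\zeta,\qquad(N\zeta)_{t,i}=T\Lambda\,(\zeta_{t,i}-\zeta_{p(t),i})\quad\text{for }i\in B_t\cap B_{p(t)}.
$$

If $i$ is a variable of a player, regard $\pi_{t,i}$ as the multiplier of a new constraint of that player. If $i$ is a multiplier of a player, regard $\pi_{t,i}$ as a new variable of that player, which carries a partial sum of the constraint. Then $\tilde L$ is the Lagrangian of a problem of the form (5). It has the structure (1), with stage size at most $2w$ and moderate derivative bounds.

Each row of $N$ adds one variable and one constraint to one player. It thus adds $(1,1,0)$ to the inertia required of $H$ in (6). If that player is the maximizer, it adds the same to the inertia required of $K$.

Let $E$ be the matrix that copies $z$ to all nodes, so that $\ker N=\operatorname{range}E$. Summing along tree paths gives a right inverse $N^+$ of moderate norm. The equilibria of $\tilde L$ are exactly the points $(Ez,\pi)$ where $\nabla L(z)=0$ and $-T\Lambda\pi_{t,i}$ is the sum of $\partial_i\ell_s$ over the subtree rooted at $t$. In particular, $\|\pi\|_\infty\le1$ when $z\in\Omega$.

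At such a point, let $\Theta$ be the Hessian of $\sum_t\ell_t(\zeta_t)$, so that $E'\Theta E=H$. The Hessian form of $\tilde L$ is $d_\zeta'\Theta d_\zeta+2d_\pi'Nd_\zeta$. The substitution

$$
d_\zeta=Ed+N^+v,\qquad d_\pi=\hat v-(N^+)'\Theta\big(Ed+\tfrac12N^+v\big)
$$

is invertible and has moderate norm. It turns this form into $d'Hd+2v'\hat v$. Hence each row of $N$ adds exactly $(1,1,0)$ to the inertia, and the new Hessian has an inverse of moderate norm whenever $H$ does. The same computation on the maximizer's coordinates applies to $K$.

Condition (6) therefore holds for the new problem exactly when it holds for the original one, and a margin $\gamma$ becomes a margin $\kappa^{-O(1)}$. Apply Theorem 2 to $\tilde L$ with this margin, and read each coordinate of $z$ from one of its copies. ∎

### 3.3 The exponent is optimal

If the factor $R$ and the second test in (4) are dropped, labels have only $w$ entries. So, when the box contains an equilibrium, a point with $\|\nabla L\|_\infty\le\varepsilon\le 1$ can be found in $T(2w\rho\Lambda/\varepsilon)^{O(w)}$ operations. We now show that the larger exponent in Theorem 2 is necessary.

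In this subsection, time is measured in the Turing model. For polynomials of fixed degree with rational coefficients, our search only does rational arithmetic at grid points. Its bound thus holds in this model too, up to a factor polynomial in the input length.

ETH asserts that, for some $c_1>0$, 3-SAT with $n$ variables cannot be decided in time $O(2^{c_1n})$. By the sparsification lemma [22], the same is then true, with another constant, when $n$ counts the clauses.

**Theorem 4 (Lower bound for unconstrained minmax).** *Fix $w\ge5$. Consider unconstrained problems on a path, with stage size at most $w$, $\rho=1$ and $\Lambda=O(w)$, in which $f$ is a rational quartic polynomial that is strongly convex in $x$. The input includes a rational $\gamma>0$, with the promise that every local minmax lies in the unit box and has margin $\gamma$.*

*i) Deciding whether a local minmax exists is NP-hard.*

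*ii) Under ETH there is a constant $c>0$, independent of $w$, with the following property. No algorithm with running time $\gamma^{-cw^2}$ times a polynomial in the input length finds a point within $1/2$ of a local minmax, in the maximum norm, whenever one exists.*

In the hard instances all equilibria are known in closed form, so the difficulty lies entirely in the inertia test. The reason is that only $O(w)$ coordinates link one stage to the next, but the Hessian transmits an entire matrix. We use its entries to accumulate about $w^2$ sums.

*Proof of Theorem 4.* We reduce from one-in-three satisfiability [23], in which each of $m$ clauses requires exactly one of its three literals to be true. An ordinary clause $a\vee b\vee c$ can be replaced by the three clauses $(\neg a,u_1,u_2)$, $(u_2,b,u_3)$ and $(u_3,u_4,\neg c)$, with new variables $u_i$. Hence the problem is NP-hard, and under ETH it has no $O(2^{c_0m})$ algorithm for some $c_0>0$.

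*Packing the clauses.* Represent an assignment by $\xi\in\{-1,1\}^T$, where $T\le3m$. The *residual* of a clause is one plus the sum of its three signed literals. It lies in $\{-2,0,2,4\}$ and vanishes exactly when the clause is satisfied.

Let $k=\lfloor(w-1)/4\rfloor$ and $q=\lceil m/k^2\rceil$. Split the clauses into $k^2$ groups of size at most $q$. As in the classical reduction to subset sum [24], add the residuals of each group with weights $1,5,\dots,5^{q-1}$. A nonzero residual is not divisible by 5, so such a sum vanishes only if all its residuals do.

Arrange the sums in a $k\times k$ matrix

$$
D(\xi)=D_0+\sum_{t=1}^T\xi_tD_t .
$$

The matrices $D_0,\dots,D_T$ are integral and have norm at most $b:=k5^q$. An assignment is satisfying exactly when $D(\xi)=0$.

*The objective.* Let $x_t\in\mathbb R^{2k}$ and $y_t=(\xi_t,v_t)\in\mathbb R\times\mathbb R^{2k}$, so that a stage has $4k+1\le w$ unknowns. Set $\eta=1/(80b^2T^3)$ and $\gamma=\eta/(8T)$, and define

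$$
C_t=\frac{I}{2T}+\begin{bmatrix}0&D_0/T+\xi_tD_t\\ (D_0/T+\xi_tD_t)'&0\end{bmatrix},
$$

$$
\mathcal E(v)=\sum_{t<T}\|v_{t+1}-v_t\|^2,\qquad Q_\xi(v)=\mathcal E(v)+\eta\sum_tv_t'C_tv_t,
$$

$$
f=\sum_t\Big(\tfrac12\|x_t\|^2+x_t'v_t-\tfrac14(\xi_t^2-1)^2-\tfrac14\|v_t\|^4\Big)-\tfrac12Q_\xi(v).
$$

This quartic is strongly convex in $x$ and can be constructed in polynomial time. Since $\eta b\le1$, it has $\Lambda=O(w)$.

*The equilibria.* At an equilibrium, $x=-v$ and $|\xi_t(\xi_t^2-1)|\le\|v_t\|^2$. Thus $|\xi_t|\le1+\|v_t\|^2$ and $\|C_t\|\le3b(1+\|v_t\|^2)$. It follows that

$$
0=-v'\nabla_vf=\|v\|^2+\sum_t\|v_t\|^4+Q_\xi(v)\ge(1-3\eta b)\sum_t\big(\|v_t\|^2+\|v_t\|^4\big).
$$

Hence the equilibria are exactly the points with $x=v=0$ and $\xi\in\{-1,0,1\}^T$. Writing $Q_\xi$ also for the matrix of the form, at these points

$$
\nabla_{yy}f=\operatorname{diag}\big(\operatorname{diag}(1-3\xi_t^2),\,-Q_\xi\big).
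$$

Every local minmax is an equilibrium with $\nabla_{yy}f\preceq0$ [2]. It must therefore have $\xi\in\{-1,1\}^T$ and $Q_\xi\succeq0$.

*Assignments that are not satisfying.* Suppose that $D(\xi)_{ij}\ne0$. Take every $v_t$ equal to $(e_i,-\operatorname{sign}(D(\xi)_{ij})e_j)$, where $e_i,e_j$ are coordinate vectors. Then $Q_\xi(v)=\eta(1-2|D(\xi)_{ij}|)<0$, so this equilibrium is not a local minmax.

*Satisfying assignments.* Suppose that $D(\xi)=0$. Then $\sum_tC_t=I/2$ and $\|C_t\|\le3b$. With $s^2=T\mathcal E(v)$, we have $\|v_t-v_1\|\le s$ for all $t$. Therefore

$$
\sum_tv_t'C_tv_t\ge\tfrac12\|v_1\|^2-3bT\big(2\|v_1\|s+s^2\big)\ge\tfrac14\|v_1\|^2-39b^2T^3\mathcal E(v).
$$

Since $\|v\|^2\le2T\|v_1\|^2+2T^2\mathcal E(v)$, we obtain

$$
Q_\xi(v)\ge\tfrac12\mathcal E(v)+\tfrac\eta4\|v_1\|^2\ge\gamma\|v\|^2 .
$$

So $K=\nabla_{yy}f\preceq-\gamma I$. Together with $\nabla_{xx}f=I$, this gives (6). For $d=(d_x,d_y)$ we also have $(d_x,-d_y)'Hd\ge\gamma\|d\|^2$, and hence $\|Hd\|\ge\gamma\|d\|$. The equilibrium is thus a local minmax with margin $\gamma$.

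*Conclusion.* Local minmax points correspond exactly to satisfying assignments, and the promise holds. This proves i).

For ii), note that $1/\gamma=640k^225^qT^4$ and $w\le8k$. For fixed $w$ this gives

$$
\gamma^{-cw^2}\le2^{320cm}\,m^{O(1)}.
$$

Run the supposed algorithm for its allotted time, and test whether the signs of the returned $\xi$ satisfy the clauses. With $c=c_0/400$, this decides the instance in time $O(2^{c_0m})$, contradicting ETH. ∎

## 4 Algorithmic development and examples

The margin need not be known in advance.

**Algorithm 1 (Global Newton method for multistage minmax).** The inputs are the stage terms, $\rho$, $\Lambda$ and an accuracy $\varepsilon\le1/4$.

1. Set $\gamma\leftarrow1$.
2. Search for an accepted labeling, using the test matrix (7).
3. If there is none, set $\gamma\leftarrow\gamma/2$ and return to step 2.
4. From the accepted point, perform $\lceil\log_2\log_2(1/\varepsilon)\rceil$ iterations of (2).

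**Proposition 3 (Property P4).** *Whenever Algorithm 1 stops, its output is within $\varepsilon$ of a local minmax in the maximum norm. If the box of radius $\rho$ contains a local minmax with margin $\gamma_*\le1$, the algorithm stops. Its searches then take $T\kappa_*^{O(w^2)}$ operations in total, where $\kappa_*$ is the value of $\kappa$ at $\gamma_*$.*

*Proof.* The first claim is Theorem 2 ii). The search succeeds as soon as $\gamma\le\gamma_*$, so the last value tried is at least $\gamma_*/2$. The bounds for the earlier searches form a geometric series. ∎

**Remark 1 (Choosing among solutions).** The dynamic program can minimize $L(z)$ over the accepted labelings at the same order of cost. At equilibria $L=f$, and $L$ is $2w\Lambda T$-Lipschitz in the maximum norm. So the value at the limit exceeds that of any local minmax with margin $\gamma$ in the box by at most $2w\Lambda T(4A\delta+h)$. Decreasing $\delta$ and $h$ by a moderate factor makes this at most $\gamma T$.

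**Remark 2 (Time-invariant problems).** Suppose the stages form a path and are identical except at the two ends. Suppose also that the box contains a local minmax with margin $\gamma$ for one horizon $T\ge\kappa^{Cw^2}$, where $C$ is a large enough absolute constant. Its labeling then contains two identical runs of nine labels away from the ends. Repeating the segment between them preserves every test in (4). Hence local minmax points exist for an infinite arithmetic progression of horizons, with a margin $\kappa^{-O(1)}$ that does not decrease with the horizon.

**Example 2 (Homicidal chauffeur).** In the simultaneous formulation of [1], a stage has eight states and inputs, two slacks and seven multipliers, so $w=17$. The stage terms are smooth and couple only consecutive times. For a fixed initial state, box and margin, Theorem 2 therefore gives a cost linear in the horizon. We make no claim about which margins this problem attains.

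## 5 Conclusion

For multistage problems with bounded derivatives, the existence of one well-conditioned local minmax in a known box is enough to converge globally to a local minmax. For fixed stage size and margin, the cost is linear in the horizon. It is polynomial in the inverse margin, with an exponent of order $w^2$ that is optimal under ETH.

The main remaining problem is to make the search practical. Theorem 1 ii) uses only the inequalities (4), and not the grid. Candidate labels could therefore come from pieces of unsuccessful runs of a local solver, and any accepted combination would still lead to a local minmax. It would be useful to identify problems for which few such candidates suffice.

## Appendix A Second order conditions

### A.1 Proof of Proposition 2

Let $S=\begin{bmatrix}P&J'\\ J&0\end{bmatrix}$ be symmetric and nonsingular, with $J$ of size $l\times n$. Then $J$ has full row rank. If the columns of $Z$ are an orthonormal basis of $\ker J$, then $\operatorname{inertia}(S)=\operatorname{inertia}(Z'PZ)+(l,l,0)$ by [21, Theorem 16.3]. Hence

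$$
\operatorname{inertia}(S)=(n,l,0)\iff Z'PZ\succ0. \tag{8}
$$

We need a quantitative Finsler–Debreu lemma. Suppose that both sides of (8) hold, that $\|S\|\le\Gamma_1$, and that $\|S^{-1}\|\le1/\gamma$. Then

$$
P+\beta J'J\succeq\tfrac\gamma2I\qquad\text{for }\beta\ge4\Gamma_1^2/\gamma^3. \tag{9}
$$

To prove this, apply $S$ to $(0,v)$. This gives $\|J'v\|\ge\gamma\|v\|$, so $\|Jd_1\|\ge\gamma\|d_1\|$ for $d_1\perp\ker J$. For $d_0\in\ker J$, choose $v$ with $Pd_0+J'v=ZZ'Pd_0$. Applying $S$ to $(d_0,v)$ gives $\|Z'Pd_0\|\ge\gamma\|d_0\|$, so $Z'PZ\succeq\gamma I$. For $d=d_0+d_1$, we conclude that

$$
\begin{aligned}
d'(P+\beta J'J)d&\ge\gamma\|d_0\|^2-2\Gamma_1\|d_0\|\|d_1\|+(\beta\gamma^2-\Gamma_1)\|d_1\|^2\\
&\ge\tfrac\gamma2\|d_0\|^2+\big(\beta\gamma^2-\Gamma_1-2\Gamma_1^2/\gamma\big)\|d_1\|^2 .
\end{aligned}
$$

The last coefficient is at least $\gamma$, because $\Gamma_1\ge\gamma$. This proves (9).

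In both parts of the proposition, $H$ and $K$ are nonsingular. Let $P=W-C'K^{-1}C$, and let $S=\begin{bmatrix}P&J_x'\\ J_x&0\end{bmatrix}$ be the Schur complement of $K$ in $H$. By Haynsworth's formula, $\operatorname{inertia}(H)=\operatorname{inertia}(K)+\operatorname{inertia}(S)$. Applying (8) to $-K$ and to $S$, condition (6) is equivalent to

$$
-V\succ0\ \text{ on }\ker J_y\qquad\text{and}\qquad P\succ0\ \text{ on }\ker J_x. \tag{10}
$$

For $d=(d_x,d_u)$ and $e=Cd_x+Kd_u$, direct expansion gives

$$
d'M_xd=d_x'(P+\beta J_x'J_x)d_x+e'(K^{-1}+\beta I)e. \tag{11}
$$

For i), $M_y\succ0$ gives the first condition in (10). Taking $d_x\in\ker J_x$ and $e=0$ in (11) gives the second.

For ii), we have $H^2\succeq\gamma^2I$ and $K^2\succeq\gamma^2I$. The matrix $S^{-1}$ is a principal submatrix of $H^{-1}$, so $\|S^{-1}\|\le1/\gamma$. Both $\|K\|$ and $\|S\|$ are at most $\Gamma_1=2\Gamma^2/\gamma$, and $\beta=4\Gamma_1^2/\gamma^3\ge1+1/\gamma$. By (9) and (11),

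$$
M_y\succeq\tfrac\gamma2I,\qquad d'M_xd\ge\tfrac\gamma2\big(\|d_x\|^2+\|e\|^2\big).
$$

Finally, $\|d_u\|\le(\|e\|+\Gamma\|d_x\|)/\gamma$, so $\|d\|^2\le(3\Gamma^2/\gamma^2)(\|d_x\|^2+\|e\|^2)$. All four blocks of $M$ are therefore at least $\mu I$. ∎

### A.2 Inequality constraints

An inequality contributes $\pm\lambda(F+r^2/2)$ to $L$, with the plus sign for the minimizer. At an equilibrium, $\lambda r=0$. The row of $r$ in $H$ contains only $\pm\lambda$ on the diagonal and $\pm r$ in the column of $\lambda$. The matrices of [1] have $\pm s^{1/2}$ in place of $\pm r$, where $s=r^2/2$. Since $\lambda r=0$, rescaling the row and column of $r$ turns one matrix into the other, so their inertias agree.

Suppose that (6) holds. Then $J_x$ and $J_y$ have full row rank, so each player's active constraint gradients are linearly independent. If $r\ne0$, then $\lambda=0$. If $r=0$, the coordinate vector of $r$ lies in the kernel of its owner's Jacobian, and (10) gives $\lambda>0$. The equilibria satisfying (6) thus correspond exactly to the points covered by [1, Proposition 3].
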